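# Reflection at the boundary can replace the activation function of a neural SDE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diffusion models for constrained data sample from a stochastic differential equation (SDE) that is reflected at the boundary of a domain $\Omega\subset\mathbb R^d$. Elamvazhuthi, Oymak and Pasqualetti showed that a reflected neural SDE of width $d$ approximates every density in $L^2$, provided that its Lipschitz activation function is not affine. We ask what happens when it is affine. In free space such a model maps Gaussians to Gaussians. With reflection, the answer depends on the shape of $\Omega$. If $\partial\Omega$ contains no line segment, the model is universal if and only if $d\ge2$ and some affine vector field points weakly into $\Omega$ along the whole boundary, and strictly at some point. It is also universal on every star-shaped domain with $d\ge 2$. Thus a linear network suffices on a ball or a solid torus, and fails on an interval or an annulus. The approximation holds in every $L^p$ with $p<\infty$, and uniformly for continuous targets. Noise is essential: without it the same model is not universal even in total variation.

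## 1. INTRODUCTION

Score based generative models produce samples by running an SDE whose drift is a neural network (Song et al., 2021). When the data lie in a bounded set, the SDE can be reflected at the boundary of that set (Lou and Ermon, 2023). Reflection is normally regarded as a way of enforcing the constraint, and the expressive power of the model is attributed to the network. This paper studies the expressive power of the reflection itself.

For networks of limited width, expressivity is a controllability question. Neural ordinary differential equations (ODEs) can steer densities in the Wasserstein metric (Elamvazhuthi et al., 2022), in $L^1$ (Ruiz-Balet and Zuazua, 2023) and, under a tail condition, in relative entropy (Álvarez-López et al., 2024). The Fokker–Planck equation with zero flux is controllable when the drift is unrestricted (Elamvazhuthi et al., 2017). Elamvazhuthi, Oymak and Pasqualetti (2023), cited below as EOP, proved trajectory tracking and approximate controllability in $L^2$ for reflected neural SDEs of width $d$. Their hypothesis admits every globally Lipschitz activation except the affine ones.

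Another line of work asks how little nonlinearity is enough (Cheng et al., 2023; Duan and Cai, 2023). The sharpest result we know is due to Cai and Tai (2026). In dimension $d\geq2$, the affine fields together with $\pm\psi$ are universal exactly when the locally Lipschitz field $\psi$ has nonconstant divergence and is not projective. All of these results use a nonlinear vector field, and we use none. A reflecting boundary differs from an extra control field in two ways: it pushes in one direction only, and it cannot be switched off. It therefore prevents most affine motions of a density that fills the domain, which is why the global shape of the domain matters.

Boundaries have served as control mechanisms elsewhere. Quantum states can be steered by moving the walls of a box (Beauchard and Coron, 2006; Duca et al., 2022). Closest in spirit is the work of Shahrokhi et al. (2016), who arrange finitely many robots in part of a rectangle using a common input and walls with infinite friction. Our walls have no friction, and our targets may fill a nonconvex domain.

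Our contributions are the following. i) We prove universality for reflected SDEs with affine drift under a geometric condition on the domain. ii) We prove that the condition is necessary, through an inequality that is uniform in the weights. This classifies the universal Lipschitz activations on every domain whose boundary contains no segment. iii) We show that with affine drift, universality requires noise and trajectory tracking is impossible.

Section 2 states the problem, and Section 3 introduces the geometric condition. Section 4 presents the results. The proofs are in Appendix A.

## 2. Problem Formulation and Motivation

Let $\Omega\subset\mathbb R^d$ be bounded, open and connected, with $C^2$ boundary and outward unit normal $n$. The limited width neural SDE of EOP is
$$dX=A(t)\Sigma(W(t)X+B(t))\,dt+\sqrt2\,d\mathbf W-n(X)\,dL. \tag{1}$$
Here $\Sigma$ applies an activation $\sigma$ to each coordinate. The weights $A(t),W(t)\in\mathbb R^{d\times d}$ and $B(t)\in\mathbb R^d$ are deterministic and piecewise constant, and $\mathbf W$ is a Brownian motion. The continuous nondecreasing process $L$ keeps $X$ in $\bar\Omega$ and grows only when $X\in\partial\Omega$.

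If $\sigma$ is affine and nonconstant, the drift ranges over all affine fields, and (1) becomes
$$dX=w_t(X)\,dt+\sqrt2\,d\mathbf W-n(X)\,dL,\qquad w_t(x)=M_tx+b_t. \tag{2}$$
If $\sigma$ is constant, only spatially constant drifts remain. The law $\mu_t$ of $X_t$ has a density $\rho_t$ solving
$$\partial_t\rho=\Delta\rho-\nabla\cdot(w_t\rho)\ \text{ in }\Omega,\qquad n\cdot(\nabla\rho-w_t\rho)=0\ \text{ on }\partial\Omega .$$

Our question is this: *on which domains can the affine drift in (2) be chosen so that $\rho_T$ is arbitrarily close to any given data density $\rho_d$?*

To identify the role of noise, we also consider the noiseless system
$$\dot x=w_t(x)-n(x)\dot L,\qquad \dot L=(w_t(x)\cdot n(x))_+\,\mathbf 1_{\partial\Omega}(x). \tag{3}$$

## 3. Notation and Preliminaries

We write $B_r(x)$ for an open ball, $W_1$ for the Wasserstein distance, and $\Phi_\#\mu$ for a pushforward. Sets of probability measures carry the weak topology. The group of affine maps with positive determinant is $\mathcal G$, and its identity is $I$. For an affine map or field $g$, the linear part is $Dg$, and $\|g\|=|g(0)|+\|Dg\|$. A *control* is a bounded, piecewise continuous path of affine fields. The controls in the statements of Section 4 are piecewise constant.

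We use two standard facts.

- Equations (2) and (3) have unique solutions, in the strong sense for (2) (Lions and Sznitman, 1984; Saisho, 1987).
- The Neumann heat kernel is continuous on $(0,\infty)\times\bar\Omega^2$. Its semigroup $e^{t\Delta}$ is strongly continuous on $C(\bar\Omega)$ and on $L^p(\Omega)$ for $1\le p<\infty$ (see Bass and Hsu, 1991).

**Definition 1.** The domain $\Omega$ is *compressible* if there is an affine vector field $v$ with $v\cdot n\le0$ on $\partial\Omega$ and $v\cdot n\not\equiv0$. Otherwise it is *rigid*.

This is a linear feasibility problem in $d^2+d$ unknowns. Rigidity is an affine analogue of the immobilization conditions of grasping theory (Mishra et al., 1987). Here are some examples.

- A domain that is star-shaped about $x_0\in\Omega$ is compressed by $v=x_0-x$.
- The solid torus $\{(\sqrt{x_1^2+x_2^2}-2)^2+x_3^2<1\}$ is compressed by $v=-x_3e_3$.
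- If $\mathbb R^d\setminus\bar\Omega$ has a bounded component $H$, then $\Omega$ is rigid. Indeed, if $v\cdot n\le0$, the divergence theorem on $H$ gives $\nabla\cdot v\ge0$. The divergence theorem on $\Omega$ then gives $v\cdot n\equiv0$.
- A simply connected planar domain can be rigid. On the region between two nonconcentric circles, no nonzero affine field is tangent to both circles. By the previous example, every nonzero affine field has $v\cdot n>0$ somewhere. By compactness, finitely many boundary points suffice to witness this. Now cut a thin channel between the circles that avoids these points.

One of our results uses the following hypothesis. It holds, for instance, whenever $\partial\Omega$ is real analytic.

**Assumption 1.** The boundary $\partial\Omega$ contains no line segment of positive length.

## 4. Analysis

We begin with the positive result.

**Theorem 2 (Approximate controllability with affine drift).** *Let $d\ge2$. Suppose that $\Omega$ is star-shaped, or that it is compressible and satisfies Assumption 1. Let $T>0$, let $\mu_0$ be any probability measure on $\bar\Omega$, and let $\rho_d\in L^p(\Omega)$ be a probability density, with $1\le p<\infty$. For every $\epsilon>0$ there is a control such that the solution of (2) satisfies*
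$$\|\rho_T-\rho_d\|_p\le\epsilon .$$
*If $\rho_d\in C(\bar\Omega)$, the same holds with $p=\infty$.*

The proof has a local part and a global part. Locally, we gather all the mass into a tiny cloud. At the scale of the cloud the boundary is a hyperplane, and pressing the cloud against it applies a ReLU to one coordinate. Combining this with affine maps gives the cloud any shape. This step is related to the folding constructions for narrow ReLU networks of Hanin and Sellke (2017) and Kim et al. (2024). On a star-shaped domain it remains only to dilate the cloud and let the noise smooth it.

On a solid torus, a small copy of the target cannot be enlarged to full size without colliding with the boundary. The global part of the proof therefore places the atoms of an empirical measure one at a time. The compressing field flattens the atoms already placed toward a proper subspace. Affine maps that fix this subspace then move one further atom while barely moving the others. Undoing the compression restores the placed atoms, while the new atom slides along the boundary. Drawing particles one at a time from a staging area is an idea of Shahrokhi et al. (2016), who separate them by friction.

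The next theorem shows that the dimension and the geometry are real restrictions.

**Theorem 3 (Obstruction).** *Suppose that one of the following holds: (a) $\Omega$ is rigid; (b) $d=1$; (c) only spatially constant drifts are allowed. Then there are $x_0\in\Omega$ and $c,C,r>0$, depending only on $\Omega$, such that every solution of (2) satisfies*
$$\min\Big\{\mu_T(B_\epsilon(x_0)),\ \inf_{p\in\partial\Omega}\mu_T(B_r(p))\Big\}\le C\sqrt\epsilon\qquad\text{for }0<\epsilon\le c\min\{1,T\}. \tag{4}$$
*Consequently, for each $T_0>0$ there are a smooth positive density $\rho_d$ and $\epsilon_0>0$ such that $W_1(\mu_T,\rho_d)\ge\epsilon_0$ for all controls, all initial laws and all $T\ge T_0$.*

The proof considers the last moments before $T$. If the affine flow stays near a symmetry of a rigid domain, the noise blurs every interior peak. If it moves away from the symmetries, it empties a neighborhood of some boundary point, and the noise has no time to refill it.

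Together with the theorem of EOP, these results cover all globally Lipschitz activations.

**Corollary 4 (Classification of activations).** *Let Assumption 1 hold, let $\sigma$ be globally Lipschitz, and let $X_0$ be uniform on $\Omega$. The densities produced by (1) at time $1$ are dense among the $L^2$ probability densities if and only if either*

1. *$\sigma$ is not affine, or*
2. *$\sigma$ is affine and nonconstant, $d\ge2$, and $\Omega$ is compressible.*

Indeed, a Lipschitz $\sigma$ that is not affine is not a polynomial, so its superpositions are dense in the continuous functions on compact sets (Leshno et al., 1993). For such $\sigma$, EOP prove approximate controllability in $L^2$ between positive $C^1(\bar\Omega)$ densities. The affine cases follow from Theorems 2 and 3.

Assumption 1 cannot simply be deleted.

**Proposition 5.** *There is a smooth compressible domain in $\mathbb R^3$ on which the conclusions of Theorem 3 hold for affine drifts.*

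With a ReLU activation, noise is not needed for approximation in $L^1$ (Ruiz-Balet and Zuazua, 2023). With an affine activation it is.

**Proposition 6 (Necessity of noise).** *On any $\Omega$, let $x$ solve (3) with a uniform initial law. The absolutely continuous part of the law of $x_T$ has a density of the form $c\mathbf 1_S$. Hence a density that is not uniform on a subset of $\Omega$ is at positive total variation distance from the set of all such laws.*

Finally, EOP deduce controllability from trajectory tracking. Affine drifts cannot even track a constant trajectory, so Theorem 2 could not be proved in that way.

**Proposition 7 (Failure of tracking).** *For every $\Omega$ and $T>0$ there are a smooth positive density $\rho$ and $\epsilon_0>0$ such that every solution of (2) satisfies $\sup_{t\le T}W_1(\mu_t,\rho)\ge\epsilon_0$.*

This $\rho$ is stationary for the smooth drift $\nabla\log\rho$. Thus the hypothesis of EOP on the activation is necessary for their tracking theorem on every domain, although Theorem 2 removes the need for it in sampling.

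## 5. Conclusion

Reflection and noise together make an affine drift universal, and the domains on which this happens are described, under Assumption 1, by a linear condition on the normal field. We have not classified the compressible domains that contain boundary segments and are not star-shaped. Our construction also uses large weights and gives no bound on the number of switches. It would be useful to know how these costs compare with those of a nonlinear activation.

## Appendix A. Supplementary Results

We first show that fast controls imitate the noiseless system. The estimate uses the test function of Lions and Sznitman (1984).

**Lemma 8.** *Let $w,w'$ be controls on $[0,1]$, and let $0\le\tau\le1$. Let $X$ solve (2) with control $w'$ and with $\sqrt{2\tau}$ in place of $\sqrt2$. Let $x$ solve (3) with control $w$. Then*
$$\mathbb E|X_1-x_1|^2\le C\Big(\mathbb E|X_0-x_0|^2+\tau+\int_0^1\|w_t-w'_t\|\,dt\Big),$$
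*where $C$ depends only on $\Omega$ and on a bound for the two controls.*

**Proof.** Since $\partial\Omega$ is $C^2$, there is $c>0$ with $(\xi'-\xi)\cdot n(\xi)\le c|\xi-\xi'|^2$ for $\xi\in\partial\Omega$ and $\xi'\in\bar\Omega$. Choose $\varphi\in C^2(\bar\Omega)$ with $\nabla\varphi=n$ on $\partial\Omega$, and put
$$H(\xi,\xi')=e^{2c(\varphi(\xi)+\varphi(\xi'))}|\xi-\xi'|^2.$$
In Itô's formula for $H(X_t,x_t)$ both reflection terms are nonpositive. The remaining drift is at most $C(H+\tau+\|w_t-w'_t\|)$. Gronwall's inequality finishes the proof. ∎

In particular, the terminal map $\Phi^w:\bar\Omega\to\bar\Omega$ of (3) is continuous. Fix an initial law $\mu_0$. Let $\mathcal A_\tau$ be the closure of the set of laws that (2) reaches at times at most $\tau$ with piecewise constant controls, and put
$$\mathcal A=\bigcap_{\tau>0}\mathcal A_\tau .$$
This set is compact and contains $\mu_0$. Running piecewise constant approximations of $w$ ever faster, and applying Lemma 8 after rescaling time, gives $\Phi^w_\#\mathcal A_\tau\subset\mathcal A_{2\tau}$. Hence
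$$\Phi^w_\#\mathcal A\subset\mathcal A\quad\text{for every control }w. \tag{5}$$

Let $h_t$ be a piecewise $C^1$ path in $\mathcal G$ starting at $I$. Under the control $\dot h_t\circ h_t^{-1}$, a point $x$ follows $h_tx$ as long as this path stays in $\bar\Omega$. We call this a *free motion*. It can be run backwards.

The next lemma gathers mass by merging pairs, as is done for robot swarms by Mahadev et al. (2016).

**Lemma 9.** *If $d\ge2$, then $\mathcal A$ contains every Dirac mass on $\bar\Omega$.*

**Proof.** The function $(\mu,x)\mapsto\mu(\{x\})$ is upper semicontinuous on $\mathcal A\times\bar\Omega$, so it attains its maximum $\alpha$ at some $(\mu,x)$. Suppose that $\alpha<1$, and pick $x'\ne x$ in the support of $\mu$.

Fix an open ball $O\subset\Omega$. Since $d\ge2$, there are piecewise $C^1$ paths $x_t,x_t'$ in $\bar\Omega$ from $x,x'$ into $O$, with $x_t\ne x'_t$ for all $t$. Both solve (3) for the control
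$$w_t(\xi)=\dot x_t+\frac{(\xi-x_t)\cdot(x'_t-x_t)}{|x'_t-x_t|^2}(\dot x'_t-\dot x_t).$$
The relatively open set $(\Phi^w)^{-1}(O)$ contains $x$ and $x'$, so $\Phi^w_\#\mu(O)>\alpha$. Now contract radially toward the center of $O$ and take a weak limit point. This gives a member of $\mathcal A$ with an atom of mass greater than $\alpha$, a contradiction.

Thus $\alpha=1$. Translations along paths in $\bar\Omega$ give all the other Dirac masses. ∎

We can now prove the local part of Theorem 2.

**Lemma 10.** *Let $d\ge2$, and let $U\subset\Omega$ be open and star-shaped. Then $\mathcal A$ contains every probability measure on $\bar U$.*

**Proof.** Assume that $U$ is star-shaped about $0\in U$. Let $\mathcal C$ be the set of probability measures on $\mathbb R^d$ of the form
$$\nu=\lim_j\,(x\mapsto x/\theta_j)_\#\mu_j,\qquad \mu_j\in\mathcal A,\quad \theta_j\downarrow0 .$$
It is closed by a diagonal argument. We show that it contains every probability measure.

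*Step 1: $\mathcal C$ contains the standard Gaussian.* Lemma 9 gives $e^{\tau\Delta}\delta_0\in\mathcal A_{2\tau}$. As $\tau\to0$, this law differs from $N(0,2\tau I)$ by $o(1)$ in total variation. Apply the radial control that dilates by $\theta/\sqrt{2\tau}$. Points whose dilates lie in $U$ move freely. A limit point as $\tau\to0$ is a measure in $\mathcal A$ that dominates $N(0,\theta^2I)|_U$. Now let $\theta\to0$.

*Step 2: $\mathcal C$ is invariant under $\mathcal G$ and under folds.* A *fold* is a map
$$\pi_{\ell,u}(x)=x-\ell(x)_+u,$$
where $\ell$ is an affine function with $\nabla\ell\cdot u=1$.

A continuous map $\Psi$ preserves $\mathcal C$ if there are controls $w^\theta$ such that $\theta^{-1}\Phi^{w^\theta}(\theta x)\to\Psi(x)$ locally uniformly. Every $\Psi\in\mathcal G$ has this property, because $\mathcal G$ is connected and a free motion at scale $\theta$ stays near $0$.

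For folds, fix $q\in\partial\Omega$ and put $e=n(q)$. Choose $a>0$ with $B_a(q-ae)\subset\Omega$. Translate $0$ to $q-ae$ along a path in $\Omega$. Apply the drift $e$ for time $a$, then the drift $-e$ for time $a$, and translate back.

Follow the point $\theta x$, for $x$ in a bounded set. Under the drift $e$ it can touch $\partial\Omega$ only during a final period of length $O(\theta)$, at points where $n=e+O(\theta)$. It therefore arrives at
$$q+\theta x-\Lambda e+O(\theta^2),$$
where $\Lambda\ge0$ is the increase of $L$. If $\Lambda>0$, this point lies on $\partial\Omega$, because $e$ points strictly outward near $q$. If $\Lambda=0$, it lies in $\bar\Omega$. Within distance $O(\theta)$ of $q$, the boundary is $O(\theta^2)$-close to its tangent plane. In both cases $\Lambda=\theta(x\cdot e)_++O(\theta^2)$. The return trip is free.

Thus $x\mapsto x-(x\cdot e)_+e$ preserves $\mathcal C$. Every fold is conjugate to this one by an affine map, and the determinant of that map can be chosen positive since $d\ge2$.

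*Step 3: $\mathcal C$ contains everything.* By density, it suffices to obtain $\sum_{i=1}^Na_i\delta_{y_i}$ with $a_i>0$ and $y_1\cdot e_1<\dots<y_N\cdot e_1$. Let $\gamma$ be the standard normal law on $\mathbb R$. Given $0<\epsilon<1$, choose $\infty=t_0>t_1>\dots>t_N$ with $\gamma((t_m,t_{m-1}))=(1-\epsilon)a_m$. For large $H$, put $s(t)=te_1-He_2$ and
$$\nu_m=(1-\epsilon)\sum_{i\le m}a_i\delta_{y_i}+s_\#\big(\gamma|_{(-\infty,t_m)}\big).$$
The measure $\nu_0$ is a limit of affine images of the Gaussian, so it belongs to $\mathcal C$.

Suppose that $\nu_{m-1}\in\mathcal C$. Define
$$u=y_m-s(t_m),\qquad \ell(x)=(x-y_m)\cdot\Big(e_1-\frac{u\cdot e_1}{u\cdot e_2}e_2\Big).$$
Then $\nabla\ell\cdot u=0$ and $\ell(s(t))=t-t_m$. For $H$ large enough, simultaneously for all $m$, we have $u\cdot e_2>0$ and $\ell(y_i)<0$ for $i<m$. For small $\beta>0$, the function $\ell'(x)=\ell(x)+\beta(x-y_m)\cdot e_2$ is negative at these $y_i$ and on $s((-\infty,t_m])$.

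Apply $\pi_{\ell,\,e_1-Ku}$ and then $\pi_{\ell',\,u/(\beta u\cdot e_2)}$. Both folds fix the earlier atoms and the half-line $s((-\infty,t_m])$. For $h>0$, the first sends $s(t_m+h)$ to $y_m+(Kh-1)u$. The second sends this point to $y_m$ whenever $Kh\ge1$. Letting $K\to\infty$ gives $\nu_m\in\mathcal C$. Take $m=N$ and let $\epsilon\to0$.

*Step 4: dilation.* Let $\nu(U)=1$, and take $\mu_j,\theta_j$ as in the definition of $\mathcal C$. Then $\mu_j(\theta_jU)\to1$. Dilation by $1/\theta_j$ is a free motion on $\theta_jU$, so (5) gives $\nu\in\mathcal A$. Measures on $\bar U$ follow by closure. ∎

For the global part we need the long time behavior of a compressing field.

**Lemma 11.** *Let $v$ be as in Definition 1, with flow $\phi_t$ on $\mathbb R^d$. For a suitable origin, $\phi_t$ is linear and commutes with a linear projection $P$ onto a proper subspace $E$, with the following properties.*

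- *(a) $\phi_t\Omega\subset\Omega$ for $t\ge0$, and $\phi_t(I-P)\to0$ as $t\to\infty$. Also $\phi_{t_j}\to P$ along some sequence $t_j\to\infty$. In particular $P\bar\Omega\subset\bar\Omega$.*
- *(b) The sets $E\cap\Omega$ and $E\cap\partial\Omega$ are invariant under $\phi_t$ for all real $t$.*
- *(c) Each $y\in\Omega\setminus E$ has a finite exit time $\tau(y)>0$, such that $\phi_{-t}y\in\Omega$ exactly when $t<\tau(y)$.*
- *(d) If $E\ne\{0\}$, there are two points of $E\cap\partial\Omega$ with opposite normals.*

**Proof.** For $w=v$ the reflection term in (3) vanishes. Hence $\phi_t\bar\Omega\subset\bar\Omega$ for $t\geq0$, and taking interiors gives $\phi_t\Omega\subset\Omega$. For $x\in\Omega$,
$$v\Big(\frac1t\int_0^t\phi_sx\,ds\Big)=\frac{\phi_tx-x}{t}\to0,$$
so $v$ has a zero. Take it as the origin and write $v(x)=Jx$.

The matrices $e^{tJ}$, $t\ge0$, are bounded. Thus $\mathbb R^d=E\oplus F$, where $J|_E$ is semisimple with imaginary spectrum and $e^{tJ}|_F\to0$. Since $|\Omega|\operatorname{tr}J=\int_{\partial\Omega}v\cdot n<0$, we have $F\ne\{0\}$. Let $P$ project onto $E$ along $F$. The maps $\phi_t|_E$ lie in a compact group, so they tend to the identity along some sequence $t_j\to\infty$. This proves (a).

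Let $x\in E$ and $t>0$. If $x\in\bar\Omega$, then $\phi_{-t}x=\lim\phi_{t_j-t}x\in\bar\Omega$. If $x\in\Omega$, then $\phi_{-t_j}x\in\Omega$ for large $j$, so $\phi_{-t}x=\phi_{t_j-t}\phi_{-t_j}x\in\Omega$. This proves (b).

Backward orbits outside $E$ are unbounded, and together with (a) this gives (c).

For (d), take a nonzero linear functional $\ell$ on $E$. Since $P\bar\Omega\subset\bar\Omega$, the maximum and the minimum of $\ell\circ P$ over $\bar\Omega$ are attained at points of $E$. These are boundary points with opposite normals. ∎

Fix $N$, and let
$$\mathcal R=\Big\{y\in\bar\Omega^N:\ \frac1N\sum_i\delta_{y_i}\in\mathcal A\Big\}.$$
This set is closed, and it is invariant under permutations and under the maps $\Phi^w$. Maps and translations act on tuples coordinatewise. The following lemma moves one atom and returns all the others to their places.

**Lemma 12 (Relocation).** *In the setting of Lemma 11, let $E\ne\{0\}$. Let $y\in\Omega^{N-1}$ satisfy $Py\in\Omega^{N-1}$. If $(y,q_*)\in\mathcal R$ for some $q_*\in E\cap\partial\Omega$, then $(y,q)\in\mathcal R$ for every $q\in\partial\Omega$.*

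**Proof.** Choose $\eta>0$ so that the points of $Py$ are farther than $5\eta$ from $\partial\Omega$. Call $c\in\Omega^{N-1}$ *safe* if its points are farther than $3\eta$ from $\partial\Omega$. We use two moves.

*Small move.* There is a neighborhood $\mathcal N$ of $I$ in $\mathcal G$ such that, if $h\in\mathcal N$, $c$ is safe and $x,hx\in\bar\Omega$, then
$$(c,x)\in\mathcal R\iff(hc,hx)\in\mathcal R. \tag{6}$$
To see this, join $x$ to $hx$ by a short path $x_t$ in $\bar\Omega$, and use the free motion $\xi\mapsto x_t+((1-t)I+tDh)(\xi-x)$.

*Push.* For $q\in\partial\Omega$, let $K_q$ be the open set of vectors $m$ with $0<|m|<\eta$ whose angle with $n(q)$ is less than $\eta/\operatorname{diam}\Omega$. If $c$ is safe and $m\in K_q$, then
$$(c,q)\in\mathcal R\implies(c+m,q)\in\mathcal R. \tag{7}$$
To see this, rotate about $q$ through that angle so that $m$ becomes parallel to $n(q)$. Apply the constant drift $n(q)$ for time $|m|$, and rotate back. Reflection holds the last atom at $q$, and the other atoms stay in $\Omega$.

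Now put
$$M=B_\eta(0)\times\bar\Omega,\qquad M'=\{(a,x)\in M:\ x-a\notin E\}.$$
Call $(a,x)\in M$ *good* if $(gy,x)\in\mathcal R$ for all $g\in\mathcal G$ sufficiently close to the singular affine map $P+a$. For such $g$ the tuple $gy$ is safe. By (7),
$$(a,q)\text{ good},\quad m\in K_q,\quad |a+m|<\eta\quad\implies\quad(a+m,q)\text{ good}. \tag{8}$$

*Step 1: goodness is locally constant on $M'$.* Given $(a,x)\in M'$, choose a linear functional $z$ with $z|_E=0$ and $z(x-a)=1$. For $(a',x')\in M$ near $(a,x)$, the map
$$h(\xi)=\xi+a'-a+z(\xi-a)\big[(x'-a')-(x-a)\big]$$
lies in $\mathcal N$. It satisfies $hx=x'$ and $h\circ(P+a)=P+a'$. By (6), one pair is good if and only if the other is.

*Step 2: some point of $M'$ is good.* Let
$$\mathcal G_r=\{g\in\mathcal G:\ g|_E=I,\ \|g-P\|<r\},$$
with $r$ so small that $gy$ is safe on this set. The maps in $\mathcal G$ that fix $E$ pointwise form a path connected set, parametrized by $\operatorname{Hom}(F,E)\times GL^+(F)$. This set is preserved by $g\mapsto P+t(g-P)$ for $t>0$. Hence $\mathcal G_r$ is also path connected.

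By a free motion, $(\phi_{t_j}y,\phi_{t_j}q_*)\in\mathcal R$. Apply (6) with $h_j=\phi_{-t_j}P+I-P$, which tends to $I$. For large $j$ this gives $(gy,q_*)\in\mathcal R$ with $g=P+\phi_{t_j}(I-P)\in\mathcal G_r$. Paths in $\mathcal G_r$ give free motions that fix $q_*$. Therefore
$$(gy,q_*)\in\mathcal R\quad\text{for all }g\in\mathcal G_r. \tag{9}$$

Pick $m\in K_{q_*}\setminus E$, so that $(m,q_*)\in M'$. Let $g\in\mathcal G$ be close to $P+m$. Since $q_*\notin E+m$, there is an affine map $h$ close to $I$ with $hq_*=q_*$ and $h(\xi+m)=g\xi$ for all $\xi\in E$. Then $h^{-1}g-m\in\mathcal G_r$. Applying (9), (7) and (6) in turn gives $(gy,q_*)\in\mathcal R$. So $(m,q_*)$ is good.

*Step 3: all of $M'$ is good.* If $E$ has codimension at least two, then $M'$ is connected, and Steps 1 and 2 suffice.

Otherwise write $E=\ker z$ with $\|z\|=1$, and split $M'$ into the sets $M^\pm=\{\pm z(x-a)>0\}$. Here $z\circ\phi_t=e^{-\lambda t}z$ for some $\lambda>0$. The set $\bar\Omega\cap\{z>-\eta\}$ is therefore forward invariant, and it contains the connected set $\phi_t\bar\Omega$ for large $t$. So it is connected. The projection of $M^+$ onto this set is open and has convex fibers, so $M^+$ is connected. The same holds for $M^-$.

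After changing the sign of $z$ if necessary, Steps 1 and 2 show that $M^+$ is good. By Lemma 11(d), there is $q\in E\cap\partial\Omega$ with $z(n(q))\ge0$. Choose $m\in K_q$ with $z(m)>0$. Then $(-m/2,q)\in M^+$, and (8) shows that $(m/2,q)\in M^-$ is good. Hence $M^-$ is good too.

*Step 4: $(0,q)$ is good for every $q\in\partial\Omega$.* If $q\notin E$, this is Step 3. If $q\in E$, apply (8) to $(-m,q)\in M'$, with $m\in K_q\setminus E$.

*Step 5: undoing the compression.* The drift $-v$ points weakly outward. Under this drift, a solution of (3) that starts on $\partial\Omega$ follows the $C^1$ tangent field $-v+(v\cdot n)n$. Let $\psi_t$ be the flow of this field, which is a bijection of $\partial\Omega$.

Given $q\in\partial\Omega$, put $q_j=\psi_{-t_j}q$, and pass to a subsequence with $q_j\to q_\infty$. The maps $g_j=\phi_{t_j}+q_\infty-q_j$ tend to $P$. By Step 4, $(g_jy,q_\infty)\in\mathcal R$ for large $j$. By (6), $(\phi_{t_j}y,q_j)\in\mathcal R$. Now apply the drift $-v$ for time $t_j$. The first $N-1$ atoms return to $y$ inside $\Omega$, and the last one slides to $q$. ∎

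**Proof of Theorem 2.** We first show that, for every initial law, $\mathcal A$ contains all probability measures on $\bar\Omega$. For a star-shaped domain this is Lemma 10. In the other case we use Lemma 11. It suffices to show that $\mathcal R$ is dense in $\Omega^N$ for every $N$.

Every point of $\bar\Omega$ has an open neighborhood $V$ such that $V\cap\Omega$ is star-shaped, because the boundary is locally a graph of small slope. If $E=\{0\}$, then $\phi_t$ carries any $y\in\Omega^N$ freely into such a neighborhood of $0$. So $y\in\mathcal R$ by Lemma 10.

Let $E\ne\{0\}$. By Assumption 1, $E\cap\partial\Omega$ is nowhere dense in $E$. Hence
$$\Omega'=\{x\in\Omega\setminus E:\ Px\in\Omega\}$$
is dense in $\Omega$. Applying $P$ shows that $E\cap\Omega$ is dense in $E\cap\bar\Omega$.

Take $y\in(\Omega')^N$. The set $\Omega'$ is forward invariant and $\tau(\phi_sx)=\tau(x)+s$. After a small perturbation and a relabeling, we may therefore assume that $\tau(y_1)<\dots<\tau(y_N)$. Fix $q_*\in E\cap\partial\Omega$ and a neighborhood $V$ of $q_*$ as above. Put $\Pi=V\cap\Omega\cap E$, so that $q_*\in\bar\Pi$. Consider the statement
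$$(H_m):\qquad(p_1,\dots,p_m,y_{m+1},\dots,y_N)\in\mathcal R\quad\text{for all }p_1,\dots,p_m\in\Pi .$$
Lemma 10 gives $(H_N)$.

Assume $(H_m)$ and let $p_m\to q_*$. Apply $\phi_{-t}$ for $0\le t\le\tau(y_m)$. By Lemma 11(b) and (c), this is a free motion. It leaves the $m$-th atom in $E\cap\partial\Omega$, while the other atoms and their images under $P$ lie in $\Omega$. By Lemma 12 we may replace the $m$-th atom by the boundary point $\phi_{-\tau(y_m)}y_m$. Flowing forward for time $\tau(y_m)$ gives $(H_{m-1})$. Thus $(H_0)$ holds, which says that $y\in\mathcal R$.

It remains to strengthen the convergence. Choose $s\in(0,T)$ with $\|e^{s\Delta}\rho_d-\rho_d\|_p\le\epsilon/2$, and use zero drift until time $T-s$. Starting from the resulting law, we can reach laws $\nu_j\to\rho_d\,dx$ in times $s_j\to0$. Use zero drift again until time $T$. The terminal density is $e^{(s-s_j)\Delta}\nu_j$, which converges uniformly to $e^{s\Delta}\rho_d$ by continuity of the heat kernel. ∎

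We turn to the obstructions. Let $\mathcal H$ be the group $\mathcal G$, or the group of translations if only constant drifts are allowed. An open neighborhood $\mathcal U$ of $I$ in $\mathcal H$ is a *trap* if there are $x_0\in\Omega$ and $R,r,C>0$ with the following properties.

- **(T1)** $gB_{2R}(x_0)\subset\Omega$ for all $g\in\mathcal U$.
- **(T2)** Every $g_*$ in the boundary of $\mathcal U$ in $\mathcal H$ has a *barrier*. This is a function $f\in C^2(\mathbb R^d;[0,1])$ with $\|f\|_{C^2}\le C$ that vanishes on $g_*^{-1}\bar\Omega$, equals $1$ on $B_r(p)$ for some $p\in\partial\Omega$, and satisfies
$$\nabla f(g^{-1}q)\cdot Dg^{-1}n(q)\ge0\qquad\text{for all }g\in\mathcal U,\ q\in\partial\Omega. \tag{10}$$

**Lemma 13.** *If a trap exists, the conclusions of Theorem 3 hold.*

**Proof.** Given a control, let $g_t\in\mathcal H$ solve $\dot g_t=w_t\circ g_t$ with $g_T=I$. Then $Y_t=g_t^{-1}X_t$ satisfies $Y_T=X_T$ and
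$$dY=Dg_t^{-1}\big(\sqrt2\,d\mathbf W-n(X)\,dL\big).$$
By (T1), $Dg$ is bounded on $\mathcal U$. Hence the squared Frobenius norm $\|Dg^{-1}\|_F^2$ is at least some $c\in(0,R]$ there. For $\epsilon\le c\min\{1,T\}$, there is thus a last time $s\in[0,T)$ at which
$$g_s\in\partial\mathcal U\qquad\text{or}\qquad\int_s^T\|Dg_t^{-1}\|_F^2\,dt=\epsilon .$$
This time is deterministic.

Suppose that $g_s\in\partial\mathcal U$, and let $f$ be its barrier. We have $f(Y_s)=0$, and the reflection term in Itô's formula is nonpositive by (10). Therefore $\mu_T(B_r(p))\le\mathbb Ef(Y_T)\le C\epsilon$.

Otherwise put $Z_t=\sqrt2\int_s^tDg^{-1}d\mathbf W$, so that $\mathbb E|Z_T|^2=2\epsilon$. By Doob's inequality, $\sup_{[s,T]}|Z|<R/2$ outside an event of probability at most $8\epsilon/R^2$. Suppose that this bound holds and that $Y_T\in B_\epsilon(x_0)$. If $X$ touched $\partial\Omega$ during $[s,T]$, then at the last contact time $t$ we would have both $|Y_t-x_0|\ge2R$ and $|Y_T-Y_t|<R$. This is impossible, so $Y_T=Y_s+Z_T$.

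The Gaussian vector $Z_T$ is independent of $Y_s$ and has variance at least $2\epsilon/d$ in some direction. Hence
$$\mu_T(B_\epsilon(x_0))\le 8\epsilon/R^2+\mathbb P\big(Y_s+Z_T\in B_\epsilon(x_0)\big)\le C\sqrt\epsilon .$$
This proves (4).

Let $\rho_d$ be the average of the uniform density and a smooth density supported in $B_{\epsilon/2}(x_0)$. It gives mass at least some $\kappa>0$, independent of $\epsilon$, to each $B_{r/2}(p)$ with $p\in\partial\Omega$. Fix $\epsilon\le c\min\{1,T_0\}$ with $C\sqrt\epsilon<\min\{1/4,\kappa/2\}$. Then (4) gives $W_1(\mu_T,\rho_d)\ge\min\{\epsilon/8,\kappa r/4\}$. ∎

The next lemma constructs barriers near boundary points.

**Lemma 14.** *Let $\Gamma\subset\partial\Omega$ be compact, let $\mathcal K\subset\mathcal G$, and let $\mathfrak m$ be a linear space of affine fields. Assume the following.*

- *(i) $\max_\Gamma u\cdot n>0$ for every nonzero $u\in\mathfrak m$.*
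- *(ii) There are $r_0,c_1>0$ such that, for all $k\in\mathcal K$ and $p\in\Gamma$, the sets $k^{-1}\Omega$ and $\Omega$ coincide in $B_{r_0}(p)$. Moreover, at each $\xi\in\partial\Omega\cap B_{r_0}(p)$, the vector $\gamma=Dk^{-1}n(k\xi)$ satisfies $\gamma\cdot n(\xi)\ge c_1|\gamma|$.*

*For all small $\delta>0$, every $g_*=k_*(I+u_*)$ with $k_*\in\mathcal K$, $u_*\in\mathfrak m$ and $\|u_*\|=\delta$ has a barrier for the set*
$$\mathcal U_\delta=\{k(I+u):\ k\in\mathcal K,\ u\in\mathfrak m,\ \|u\|<\delta\}.$$
*The constants $r,C$ of the barrier do not depend on $g_*$.*

**Proof.** By (i) and compactness, there are $c_0>0$, independent of $u_*$ and $\delta$, and $p\in\Gamma$ with $u_*(p)\cdot n(p)\ge c_0\delta$. Let $\mathsf d$ be the signed distance to $\partial\Omega$, negative inside. It is $C^2$ near the boundary. Put
$$\psi(y)=\mathsf d(y)-|y-p|^2.$$
Choose $r_1$ small, and then $\delta$ small compared with $r_1^2$. Let $y\in B_{r_1}(p)$ and $g=k(I+u)$ with $\|u\|\le\delta$. By (ii), $gy\in\bar\Omega$ exactly when $\xi=y+u(y)$ satisfies $\mathsf d(\xi)\le0$. We obtain three facts.

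1. Taylor's formula gives $\mathsf d(y+u_*(y))\ge\mathsf d(y)+c_0\delta/2$. Hence $g_*y\in\bar\Omega$ implies $\psi(y)\le-c_0\delta/2$.
2. If $gy\in\bar\Omega$ and $|y-p|\ge r_1/2$, then $\psi(y)\le C\delta-r_1^2/4\le-c_0\delta/2$.
3. If $gy\in\partial\Omega$, then $\nabla\psi(y)=n(\xi)+O(r_1)$ and $Dg^{-1}n(gy)=(I+Du)^{-1}\gamma$. The inner product of these vectors is at least $(c_1-Cr_1)|\gamma|\ge0$.

Let $\chi$ be smooth and nondecreasing, equal to $0$ below $-c_0\delta/2$ and to $1$ above $-c_0\delta/4$. Let $\zeta$ be a cutoff supported in $B_{r_1}(p)$ and equal to $1$ on $B_{r_1/2}(p)$. Put $f=\zeta\,\chi(\psi)$.

By fact 1, $f$ vanishes on $g_*^{-1}\bar\Omega$. By fact 2, $\nabla f=\zeta\chi'(\psi)\nabla\psi$ on $g^{-1}\bar\Omega$, so fact 3 gives (10). Finally, $f=1$ on $B_{c_0\delta/8}(p)$. ∎

**Proof of Theorem 3.** By Lemma 13, it suffices to find a trap in each case.

(a) Let $\mathcal K=\{k\in\mathcal G:k\Omega=\Omega\}$. This is a compact Lie group, and its Lie algebra consists of the affine fields tangent to $\partial\Omega$. Let $\mathfrak m$ be a complement of that algebra in the space of affine fields, and let $\Gamma=\partial\Omega$.

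Rigidity gives hypothesis (i) of Lemma 14. The normal $n(\xi)$ is a positive multiple of $Dk^{\mathsf T}n(k\xi)$, so $\gamma\cdot n(\xi)=1/|Dk^{\mathsf T}n(k\xi)|$. Compactness of $\mathcal K$ then gives (ii).

For small $\delta$, the set $\mathcal U_\delta$ satisfies (T1), and it is open by the inverse function theorem. Since $\mathcal K$ is compact, each boundary point of $\mathcal U_\delta$ has the form $k_*(I+u_*)$ with $\|u_*\|=\delta$. Lemma 14 gives (T2).

(b) For notational simplicity take $\Omega=(-1,1)$. Let $\mathcal U=\{g\in\mathcal G:g([-\frac12,\frac12])\subset\Omega\}$, which satisfies (T1). A boundary point satisfies $g_*(\frac12)=1$ or $g_*(-\frac12)=-1$. In the first case take $f$ smooth and nondecreasing, equal to $0$ below $\frac12$ and to $1$ above $\frac34$. Condition (10) holds at $q=1$ because $f'\ge0$, and at $q=-1$ because $f'(g^{-1}(-1))=0$. The second case is symmetric.

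(c) Apply Lemma 14 with $\mathcal K=\{I\}$, $\Gamma=\partial\Omega$, and $\mathfrak m$ the constant fields. For small $\delta$, the set $\mathcal U_\delta$ is a trap in the group of translations. ∎

**Proof of Proposition 5.** Let $D\subset\mathbb R^2$ be the region between two nonconcentric circles, and put
$$\Omega=\{(x,z):\ x\in D,\ -f_-(x)<z<f_+(x)\}.$$
Choose smooth functions $f_\pm:D\to[0,1]$ as follows.

- We have $f_++f_->0$ and $\max f_+=1$.
- Near $\partial D$, both equal an increasing function of $\operatorname{dist}(x,\partial D)$ that starts at $\frac14$ and whose graph joins the vertical side walls smoothly.
- The function $f_+$ vanishes near the vertices $a_1,a_2,a_3$ of a small triangle in $D$, and $f_-$ vanishes near an interior point $a_0$ of that triangle.

This domain is smooth, and it is compressed by $-ze_3$.

Let $S_\lambda(x,z)=(x,\lambda z)$, and define
$$\mathcal K=\{S_\lambda:0<\lambda\le2\},\qquad\mathfrak m=\{u\text{ affine}:\partial_zu_3=0\},$$
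$$\Gamma=\big(\partial D\times[-\tfrac1{16},\tfrac1{16}]\big)\cup\{(a_i,0):0\le i\le3\}.$$
Hypothesis (ii) of Lemma 14 holds, with $\gamma$ a positive multiple of $n(\xi)$.

To check (i), let $u\in\mathfrak m$ satisfy $u\cdot n\le0$ on $\Gamma$. By the last example of Section 3, the horizontal part of $u$ vanishes for $|z|\le\frac1{16}$, and hence everywhere. The affine function $u_3(x)$ is nonpositive at $a_1,a_2,a_3$ and nonnegative at $a_0$, so it vanishes too.

We claim that, for small $\delta$,
$$\mathcal U=\{S_\lambda(I+u):\ 0<\lambda<2,\ u\in\mathfrak m,\ \|u\|<\delta\}$$
is a trap. It is open, and (T1) holds at any $x_0=(a,0)$ with $f_\pm(a)>0$. Its boundary points in $\mathcal G$ have $\|u\|=\delta$ or $\lambda=2$. Lemma 14 handles the first kind.

For the second kind, let $\varphi\in C_c^2(\mathbb R^2)$ agree near $\partial D$ with the signed distance to $\partial D$, negative in $D$. Put $\psi=z+\sqrt\delta\,\varphi(x)$ and $f=\chi(\psi)$, where $\chi$ rises smoothly from $0$ to $1$ on $[\frac23,\frac34]$. On $g_*^{-1}\bar\Omega$ we have $z\le\frac12+O(\delta)$, so $f=0$ there. Also $f=1$ on the ball of radius $\frac18$ about a highest point of $\partial\Omega$.

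It remains to check (10). Let $g=S_\lambda(I+u)\in\mathcal U$, let $q=(x,z)\in\partial\Omega$, and suppose that $y=g^{-1}q$ satisfies $\chi'(\psi(y))\ne0$. Then $y$ is bounded uniformly in $g$, its height is at least $\frac12$, and $y=S_\lambda^{-1}q+O(\delta)$. So $z>0$, and $n(q)=(n',n_3)$ has $n_3\ge0$. With $\gamma=(n',n_3/\lambda)$,
$$\nabla\psi(y)\cdot Dg^{-1}n(q)\ \ge\ \gamma_3+\sqrt\delta\,\nabla\varphi(x)\cdot n'-C\delta|\gamma|.$$
For $x$ near $\partial D$ we have $\nabla\varphi(x)\cdot n'=|n'|$. Elsewhere $\nabla f_+$ is bounded, so $\gamma_3\ge c|\gamma|$. In both cases the right side is nonnegative for small $\delta$. Lemma 13 now applies. ∎

**Proof of Proposition 6.** Let $h_t\in\mathcal G$ be the unreflected flow with $h_0=I$. Initial points with $L_T=0$ are moved by $h_T$, so they contribute a density $c\mathbf 1_S$. We show that all other trajectories end in a null set.

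Let $s>0$ be the first time at which $L_s=L_T$. Then $x_s\in\partial\Omega$ and $x_T=G(s,x_s)$, where
$$G(s,q)=h_Th_s^{-1}q,\qquad q\in\partial\Omega.$$
If $s$ is $T$ or a switching time, then $x_T$ lies in one of finitely many affine images of $\partial\Omega$.

Otherwise $w_s(x_s)\cdot n(x_s)\ge0$, because $L$ increases at times arbitrarily close to $s$. The reverse inequality also holds, because the free trajectory stays in $\bar\Omega$ after $s$. So $w_s(x_s)$ is tangent to $\partial\Omega$. Since $\partial_sG=-D(h_Th_s^{-1})w_s(q)$, the pair $(s,x_s)$ is a critical point of $G$. Between switching times, $G$ is a $C^1$ map between manifolds of dimension $d$. Its critical values form a null set by Sard's theorem.

The total variation norm of the difference from $\rho_d$ is therefore at least
$$\int_\Omega\min\{\rho_d,|\rho_d-c|\}\,dx.$$
This quantity is continuous in $c\ge0$ and tends to $1$ as $c\to\infty$. It vanishes only if $\rho_d\in\{0,c\}$ almost everywhere. Otherwise its infimum over $c$ is positive. ∎

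**Proof of Proposition 7.** Choose affinely independent points $x_0,\dots,x_d\in\Omega$, and let $\mu=\frac1{d+1}\sum_i\delta_{x_i}$. It suffices to bound $\sup_{t\le T}W_1(\mu_t,\mu)$ away from zero, since we may then take $\rho$ close to $\mu$.

Choose $\delta>0$ so that the balls $B_{3\delta}(x_i)$ are disjoint and lie in $\Omega$. Require also that $\max_i|hx_i-x_i|\le\delta$ implies $\|Dh-I\|\le\frac12$ for affine $h$.

Suppose that solutions $X^k$ satisfy $\sup_{t\le T}W_1(\mu^k_t,\mu)\to0$. Let $h^k_t$ be their unreflected affine flows from time $0$, and fix a small $\tau\in(0,T]$. Let $s_k$ be the smaller of $\tau$ and the first time at which $\max_i|h^k_tx_i-x_i|=\delta$. Until the first contact with $\partial\Omega$,
$$X^k_t=h^k_t(X^k_0+Z^k_t),\qquad Z^k_t=\sqrt2\int_0^t(Dh^k)^{-1}d\mathbf W.$$
There is no contact by time $s_k$ if $X_0^k$ is within $\delta/2$ of some $x_i$ and $\sup_{t\le s_k}|Z^k_t|<\delta/2$. By Doob's inequality, contact therefore has probability at most $C\tau+o(1)$.

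Pass to a subsequence along which $s_k\to s$ and $h^k_{s_k}\to h$, and along which $Z^k_{s_k}$ converges in law to a Gaussian vector $Z$. Let $\xi\sim\mu$ be independent of $Z$. Total variation is weakly lower semicontinuous, so the law of $h(\xi+Z)$ is within $C\tau$ of $\mu$ in total variation.

If $s>0$, then $Z$ is nondegenerate and this law has no atoms. If $s=0$, then $Z=0$ and $h$ moves some $x_i$ by exactly $\delta$, so the law has no atom at that $x_i$. In either case the distance is at least $1/(d+1)$. This is a contradiction for small $\tau$. ∎
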